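# Non-Negative Spectral Sketches of Optimal Size for Polynomial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-time attention relies on feature maps whose inner products are non-negative. Kacham, Mirrokni and Zhong obtain such maps for polynomial kernels by tensoring a sketch with itself, which squares the sketch size and gives an error bound in Frobenius norm. We strengthen their guarantee to a $(1\pm\varepsilon)$ spectral approximation of the regularized kernel matrix, and we determine its cost. For statistical dimension $s$ and failure probability $\delta\ge e^{-s/\varepsilon^3}$, the optimal number of features is

$$\Theta\big(s(s+\log(1/\delta))/\varepsilon^3\big),$$

with constants independent of the degree. The lower bound holds for arbitrary nonlinear feature maps on inputs of polynomially large dimension. Non-negativity therefore forces a quadratic dependence on $s$, whereas signed sketches need only a nearly linear one.

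We also show how to avoid this cost. If a constant $\mu\ge\varepsilon/s$ is added to the kernel on the unit sphere, the optimal size becomes $s/(\varepsilon^2\mu)$, up to logarithmic factors. In contrast, for each fixed degree the size remains nearly quadratic in $s$ even if non-negativity is required only on the given inputs, with high probability.

## 1 Introduction

Attention on $n$ tokens involves an $n\times n$ matrix of weights. Kernel-based transformers (Katharopoulos et al., 2020; Choromanski et al., 2020) avoid forming this matrix by writing each weight as an inner product $\langle\phi(x),\phi(y)\rangle$ of $m$-dimensional features. The running time is then proportional to $nm$. Each row is normalized to a probability distribution, so the inner products should be non-negative.

Our starting point is PolySketchFormer (Kacham et al., 2024), which uses the kernel matrix $K_{ij}=\langle x_i,x_j\rangle^{2p}$. Its authors take a sketch $S$ for degree $p$ and set $\phi(x)=(S^{\mathsf T}x^{\otimes p})^{\otimes2}$. Their self-tensoring theorem shows that the resulting matrix $\tilde K$ is entrywise non-negative and that, with probability $1-\delta$,

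$$\|\tilde K-K\|_{\mathsf F}\le\sqrt5\,\varepsilon\operatorname{tr}K .$$

It uses $r^2$ features, where $r=O(p\varepsilon^{-2}\log(1/\varepsilon\delta))$.

This error is proportional to the sum of all eigenvalues, so it can exceed every individual eigenvalue. Without the sign constraint, much more is known. Ahle et al. (2020) approximate $K+\lambda I$ within a factor $1\pm\varepsilon$ in every direction. Their number of features is nearly linear in the *statistical dimension* $s_\lambda(K)=\operatorname{tr}K(K+\lambda I)^{-1}$.

We determine the cost of having both properties. The table gives the number of features for $s_\lambda\le s$, fixed degree and a small constant failure probability. Tildes hide logarithmic factors.

| Sign requirement | Number of features | Source |
|---|---|---|
| None | $\tilde O(s/\varepsilon^2)$ | Ahle et al. (2020) |
| Non-negative on all inputs | $\Theta(s^2/\varepsilon^3)$ | Theorem 2.3 |
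| The same, with the kernel raised by $\mu\in[\varepsilon/s,1]$ | $\tilde\Theta(s/(\varepsilon^2\mu))$ | Theorem 2.3 |
| Non-negative on the given inputs, with high probability | $\tilde\Theta(s^2/\varepsilon^2)$ | Theorem 2.4 |

To our knowledge, no such bounds were known for non-negative spectral sketches. Recent work studies learned polynomial sketches (Qin et al., 2026) and features with values in symmetric cones (Ghriss & Chakraborty, 2026). The closest lower bounds we know concern the preservation of Hilbert–Schmidt geometry by quantum channels (Harrow et al., 2010) and by positive linear maps (Bluhm & Stilck França, 2017). Our lower bound assumes neither linearity nor any particular cone.

Our main construction *adds* several self-tensored sketches. It is a Gaussian version of the random isometry and partial trace used by Harrow et al. Its bias has rank one, and we bound this bias in terms of the statistical dimension.

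For the lower bound, we show that an accurate sketch has large Gaussian width, and that a cone with non-negative inner products needs high dimension to contain it. This approach was suggested by the mean-width estimates of Bizeul & Klartag (2025) for non-symmetric convex bodies. Those estimates carry logarithmic factors. We avoid them by working with the canonical barrier of the cone (Hildebrand, 2014; Fox, 2015).

## 2 Spectral Sketches for Polynomial Kernel

Throughout, $p,s\ge1$ are integers, $C$ and $c$ denote positive absolute constants, and $\varepsilon,\delta$ are positive and smaller than a suitable absolute constant. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product. The notation $\pm E\preceq B$ means $-B\preceq E\preceq B$.

For $\mu\in[0,1]$ and $x,y\in\mathbb R^h$, let

$$k_\mu(x,y)=\langle x,y\rangle^{2p}+\mu|x|^{2p}|y|^{2p}.$$

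The case $\mu=0$ is the polynomial kernel. For a list $x_1,\dots,x_n$, possibly with repetitions, let $K_\mu$ be its kernel matrix and let $\tilde K_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$.

**Definition 2.1** (Spectral sketch)**.** A random map $\phi:\mathbb R^h\to\mathbb R^m$ is an *$(s,\varepsilon,\delta)$-spectral sketch* for $k_\mu$ if, for every finite list and every $\lambda>0$ with $s_\lambda(K_\mu)\le s$, with probability at least $1-\delta$,

$$\pm(\tilde K-K_\mu)\preceq\varepsilon(K_\mu+\lambda I).\tag{1}$$

It is *non-negative* if every realization satisfies $\langle\phi(x),\phi(y)\rangle\ge0$ for all $x,y$.

The following result on signed sketches will be used to speed up our construction.

**Theorem 2.2** (Ahle et al., 2020, Theorem 3)**.** *There is a random linear map $T$ on $\mathbb R^{h^p}$ with $\tilde O(p^4s/\varepsilon^2)$ rows and the following property. For any $n$ vectors whose Gram matrix $K$ has $s_\lambda(K)\le s$, the Gram matrix $K'$ of their images satisfies $\pm(K'-K)\preceq\varepsilon(K+\lambda I)$ with probability $1-1/\mathrm{poly}(n)$. Applying $T$ to $n$ vectors $x_i^{\otimes p}$ takes $\tilde O(p^5n(s+h)/\varepsilon^2)$ time.*

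### 2.1 Non-Negative Spectral Approximations

Let $G_1,\dots,G_\ell$ be independent $h^p\times r$ standard Gaussian matrices. Define

$$\phi(x)=\frac1{\sqrt{\ell r(r+1)}}\sum_{i=1}^{\ell}\big(G_i^{\mathsf T}x^{\otimes p}\big)^{\otimes2}\in\mathbb R^{r^2}.\tag{2}$$

Each feature vector is a positive semidefinite $r\times r$ matrix, so all inner products are non-negative. The choice $\ell=1$ is self-tensoring. A larger $\ell$ lowers the variance without adding features, at the price of a bias $\ell/(r+1)$. Our main theorem shows that balancing the two is optimal among all feature maps.

**Theorem 2.3.** *Let $\mu\in[0,1]$, and put*

$$\nu=\mu+\frac\varepsilon s,\qquad m_*=\frac{s+\log(1/\delta)}{\varepsilon^2\nu}.$$

*Consider non-negative $(s,\varepsilon,\delta)$-spectral sketches for $k_\mu$.*

*(a) If $(s+\log(1/\delta))\,\nu\le2\varepsilon^{-2}$, there is one with $m\le Cm_*$.*

*(b) For all parameters, there is one with $m\le Cs\log^3(s/\varepsilon\delta)/(\varepsilon^2\nu)$.*

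*(c) If $h\ge C(s/\varepsilon)^2\log(s/\varepsilon\delta)$, every one has $m\ge cm_*$. This holds even if (1) is required only for lists of at most $Cs/\varepsilon^2$ unit vectors.*

*In particular, for $\mu=0$, $\log(1/\delta)\le s/\varepsilon^3$ and $h$ as in (c), the optimal size is $\Theta(s(s+\log(1/\delta))/\varepsilon^3)$.*

The proofs are in Appendices A and B. For $\mu=0$, the sketch in (a) also keeps the Frobenius guarantee of Kacham et al., up to a constant factor.

### 2.2 Non-Negativity on the Given Inputs

The quadratic cost does not come from requiring non-negativity on all of $\mathbb R^h$. Call $\phi$ *non-negative on $n$ points* if, for every list of at most $n$ points, all entries of $\tilde K$ are non-negative with probability at least $1-\delta$.

**Theorem 2.4.** *There is an $(s,\varepsilon,\delta)$-spectral sketch for $k_0$ that is non-negative on $n$ points and has $m\le C(s/\varepsilon)^2\log(n/\delta)$. Conversely, if $n\ge Cs/\varepsilon^2$ and $h$ is as in Theorem 2.3(c), every such sketch has*

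$$m\ge c\,(s/\varepsilon)^2\big/\log^{32p}(s/\varepsilon).$$

The proof is in Appendix C.

## 3 A Fast Algorithm for Computing the Sketch

Evaluating (2) directly takes time proportional to $h^p$. We avoid this by first applying the map $T$ of Theorem 2.2 and then applying (2), with $p=1$, to $Tx^{\otimes p}$. Theorem 2.2 says nothing directly about the *squared* inner products of these vectors. Appendix D supplies that step.

**Theorem 3.1.** *Let $\mu=0$ and $\log(1/\delta)\le s/\varepsilon^3$. For every $n$ there is a non-negative random map with $O(s(s+\log(1/\delta))/\varepsilon^3)$ features that satisfies Definition 2.1 for lists of at most $n$ points. The features of $n$ points can be computed in time*

$$\tilde O\big(p^5n(h/\varepsilon^2+s^2/\varepsilon^4)\big).$$

## 4 Polynomial Attention

Let the rows of $Q,Y\in\mathbb R^{n\times h}$ be the queries and keys. Apply $\phi$ and tensor powers row by row. The unnormalized attention matrix is $A=Q^{\otimes2p}(Y^{\otimes2p})^{\mathsf T}$. Put

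$$R(Q)^2=\|Q^{\otimes2p}\|^2+\|Q^{\otimes2p}\|_{\mathsf F}^2/s .$$

**Corollary 4.1.** *With probability at least $1-\delta$, the map of Theorem 3.1 for $2n$ points satisfies*

$$\|\phi(Q)\phi(Y)^{\mathsf T}-A\|\le4\varepsilon R(Q)R(Y).$$

*Proof.* The map is homogeneous of degree $2p$, so we may rescale to $R(Q)=R(Y)=1$. The joint list then has $\|K_0\|\le2$ and $\operatorname{tr}K_0\le2s$. Apply (1) with $\lambda=2$ and take the off-diagonal block. $\square$

Suppose that $Q^{\otimes2p}$ and $Y^{\otimes2p}$ have stable rank at least $s$. Then this bound is smaller than the bound $\sqrt5\varepsilon\|Q^{\otimes2p}\|_{\mathsf F}\|Y^{\otimes2p}\|_{\mathsf F}$ of Kacham et al. by a factor of order $s$. Deducing it from their theorem would take at least order $s^4/\varepsilon^4$ features.

A causal mask increases the operator norm of the error by a factor $O(\log n)$ (Kwapień & Pełczyński, 1970). The block algorithm of Kacham et al. for applying the mask works unchanged.

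## 5 Conclusions and Directions for Future Work

For spectral approximation, non-negativity multiplies the usual sketch size $(s+\log(1/\delta))/\varepsilon^2$ by $1/(\mu+\varepsilon/s)$. This is tight up to constants in the range of Theorem 2.3(a), and up to logarithmic factors elsewhere. Our lower bounds use one map for queries and keys and need a large input dimension. We leave open the optimal size for two different maps, for small $h$, and for maps fitted to the data. We have not tested the sketch in trained models.

## A Proof of Theorem 2.3(a) and (b)

Write $u_i=x_i^{\otimes p}$ and $w_i=|u_i|^2$, so that $K_\mu=K_0+\mu ww^{\mathsf T}$. Zero points can be discarded. Let $B=\sum_i|u_i|^2u_iu_i^{\mathsf T}$. The first lemma controls the bias.

**Lemma A.1.** *We have $s_\lambda(B)\le s_\lambda(K_0)$ and $ww^{\mathsf T}\preceq s_\lambda(K_0)\,(K_0+\lambda I)$.*

*Proof.* Let $B_0$ be the Gram matrix of the vectors $|u_i|u_i$, and $W$ that of the unit vectors $u_i/|u_i|$. Then $K_0=B_0\circ W$, and $B_0$ has the same nonzero eigenvalues as $B$.

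The map $M\mapsto M\circ W$ is positive, unital and trace preserving. Hence the spectrum of $K_0$ is majorized by that of $B_0$ (Bapat & Sunder, 1985). Concavity of $x/(x+\lambda)$ gives the first claim.

Let $\Gamma=B(B+\lambda I)^{-1}$, so that $B(I-\Gamma)=\lambda\Gamma$. For $\alpha\in\mathbb R^n$ put $X=\sum_i\alpha_iu_iu_i^{\mathsf T}$. Then $\|X\|_{\mathsf F}^2=\alpha^{\mathsf T}K_0\alpha$ and

$$\langle w,\alpha\rangle=\operatorname{tr}X=\operatorname{tr}(\Gamma X)+\sum_i\alpha_i\,u_i^{\mathsf T}(I-\Gamma)u_i .$$

Moreover,

$$\sum_i\big(u_i^{\mathsf T}(I-\Gamma)u_i\big)^2\le\operatorname{tr}B(I-\Gamma)^2=\lambda\operatorname{tr}\Gamma(I-\Gamma).$$

By Cauchy–Schwarz,

$$\langle w,\alpha\rangle^2\le\big(\operatorname{tr}\Gamma^2+\operatorname{tr}\Gamma(I-\Gamma)\big)\big(\|X\|_{\mathsf F}^2+\lambda|\alpha|^2\big)=s_\lambda(B)\,\alpha^{\mathsf T}(K_0+\lambda I)\alpha.\qquad\square$$

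The next lemma is a moment version of the block argument of Cohen et al. (2016).

**Lemma A.2.** *Let $\Pi$ be a random linear map between Euclidean spaces, let $Z=\Pi^*\Pi-I$, and let $t\ge2$. Suppose that $\big\|\,\|P_VZP_V\|\,\big\|_{L^t}\le\eta$ for every subspace $V$ of dimension at most $2s$, where $P_V$ is the orthogonal projection. Take any vectors whose Gram matrix $K$ has $s_\lambda(K)\le s$. With probability at least $1-e^{-t}$, the Gram matrix $\tilde K$ of their images satisfies*

$$\pm(\tilde K-K)\preceq2e\eta(K+\lambda I).$$

*If $t\ge s$, the hypothesis holds whenever $\|\langle X,ZX\rangle\|_{L^t}\le\eta/162$ for all unit vectors $X$.*

*Proof.* Let $A$ be the matrix of the vectors, multiplied on the right by $(K+\lambda I)^{-1/2}$. Then $\|A\|\le1$ and $\|A\|_{\mathsf F}^2\le s$, and we must bound $\|A^*ZA\|$.

Split the singular values of $A$, in decreasing order, into groups of $s$. Let $a_j$ be the largest value in group $j$, and let $P_j$ project onto the left singular vectors of that group. Then $\sum_ja_j^2\le1+\|A\|_{\mathsf F}^2/s\le2$ and

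$$\|A^*ZA\|^2\le\sum_{i,j}a_i^2a_j^2\|P_iZP_j\|^2 .$$

The triangle inequality in $L^{t/2}$ bounds the $L^t$ norm of $\|A^*ZA\|$ by $2\eta$. Markov's inequality gives the conclusion.

For the last claim, $\|P_VZP_V\|$ is at most twice the maximum of $|\langle X,ZX\rangle|$ over a $1/4$-net of size $9^{2s}$, and $2\cdot9^{2s/t}\le162$. $\square$

**A reduction.** It suffices to build a non-negative $(s+1,\varepsilon/4,\delta)$-spectral sketch for $k_{\mu'}$, for some $\mu'\le\nu/4$. Indeed, $s_\lambda(K_{\mu'})\le s+1$ by interlacing. If $\mu'\le\mu$, append the coordinate $\sqrt{\mu-\mu'}\,|x|^{2p}$. If $\mu'>\mu$, then $\mu'-\mu\le\varepsilon/(4s)$, and Lemma A.1 gives

$$0\preceq K_{\mu'}-K_\mu\preceq\tfrac\varepsilon4(K_\mu+\lambda I).$$

In both cases (1) follows.

Give the symmetric $h^p\times h^p$ matrices the Euclidean norm $\|X\|_{\mu'}^2=\|X\|_{\mathsf F}^2+\mu'(\operatorname{tr}X)^2$. In this space the matrices $u_iu_i^{\mathsf T}$ have Gram matrix $K_{\mu'}$.

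*Proof of Theorem 2.3(a).* Let $\ell\le r$ and $t\ge2$. Stack $G_1,\dots,G_\ell$ into one matrix $G$ with $r$ columns. For symmetric $X$, put $Y=I_\ell\otimes X$ and

$$\Pi X=G^{\mathsf T}YG\big/\sqrt{\ell r(r+1)}.$$

The map (2) sends $x_i$ to $\Pi(u_iu_i^{\mathsf T})$. Summing the second moments of the entries gives

$$\mathbb E\|G^{\mathsf T}YG\|_{\mathsf F}^2=r(r+1)\|Y\|_{\mathsf F}^2+r(\operatorname{tr}Y)^2 .$$

Hence $\mathbb E\|\Pi X\|_{\mathsf F}^2=\|X\|_{\mu'}^2$ with $\mu'=\ell/(r+1)$.

The function $f(G)=\|G^{\mathsf T}YG\|_{\mathsf F}$ is locally Lipschitz, with $|\nabla f|\le2\|YG\|$. The Chevet–Gordon bound $\mathbb E\|YG\|\le\|Y\|_{\mathsf F}+\sqrt r\|Y\|$ and Gaussian concentration give

$$\big\|\,\|YG\|\,\big\|_{L^{2t}}\le C(\sqrt r+\sqrt t)\|X\|_{\mathsf F}.$$

We now use the Gaussian inequality $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L^q}$, valid for $q\ge2$ (Pisier, 1986), together with $|\mathbb Ef-\|f\|_{L^2}|\le\|f-\mathbb Ef\|_{L^2}$. This yields

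$$\big\|\,\|\Pi X\|_{\mathsf F}-\|X\|_{\mu'}\big\|_{L^{2t}}\le C\eta\|X\|_{\mathsf F},\qquad\eta=\sqrt{\frac t{\ell r}}+\frac t{r\sqrt\ell}.$$

When $\eta\le1$, it follows that

$$\big\|\,\|\Pi X\|_{\mathsf F}^2-\|X\|_{\mu'}^2\big\|_{L^t}\le C\eta\|X\|_{\mu'}^2.\tag{3}$$

For a large constant $C_0$, choose

$$t=s+\lceil\log(1/\delta)\rceil,\qquad\ell=\lceil C_0\sqrt{t\nu}/\varepsilon\rceil,\qquad r=\lceil4\ell/\nu\rceil .$$

Then $\ell\le r$ and $\mu'\le\nu/4$. Since $t\nu\ge\varepsilon$, rounding costs only a constant factor, and $r^2=O(m_*)$. The hypothesis of (a) gives $t\nu\varepsilon^2\le4$, so

$$\eta\le\frac{\varepsilon}{2C_0}+\frac{(t\nu\varepsilon^2)^{1/4}\,\varepsilon}{4C_0^{3/2}}\le\frac\varepsilon{C_0}.$$

Apply Lemma A.2 with $s+1$ in place of $s$. $\square$

For $\mu=0$, polarizing (3) gives $\|\tilde K_{ij}-(K_0)_{ij}\|_{L^t}\le C\varepsilon w_iw_j$. As in Kacham et al., the triangle inequality in $L^{t/2}$ and Markov's inequality then give the Frobenius guarantee.

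*Proof of Theorem 2.3(b).* Here we concatenate the sketches. Let $r$ be the least even integer with $r\ge4/\nu$, and set

$$\Pi X=(G_i^{\mathsf T}XG_i)_{i\le\ell}\big/\sqrt{\ell r(r+1)}.$$

The resulting feature map is non-negative, and $\mathbb E|\Pi X|^2=\|X\|_{\mu'}^2$ with $\mu'=1/(r+1)$.

Following Hoeffding's treatment of U-statistics, split the off-diagonal pairs in $[r]$ into $r-1$ perfect matchings. Treat the diagonal as one more class. Up to scaling, each class contributes to $|\Pi X|^2$ a sum of $N\ge\ell r/2$ independent copies of $(g^{\mathsf T}Xg')^2$ or of $(g^{\mathsf T}Xg)^2$, where $g,g'$ are independent standard Gaussian vectors. The matching classes are Khatri–Rao sketches; compare Beretta & Musco (2026).

Fix a class and a subspace of dimension at most $2s+2$. Whiten the $N$ linear functionals on this subspace to obtain isotropic vectors $\gamma_j$. Let $t=\lceil\log(s/\varepsilon\delta)\rceil$, and let $\Delta$ be the $L^t$ norm of $\|N^{-1}\sum_j\gamma_j\gamma_j^{\mathsf T}-I\|$.

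Rudelson's inequality (see Rudelson & Vershynin, 2007) states that for fixed vectors in dimension at most $e^t$ and independent random signs $\epsilon_j$,

$$\Big\|\,\big\|\textstyle\sum_j\epsilon_j\gamma_j\gamma_j^{\mathsf T}\big\|\,\Big\|_{L^t}\le C\sqrt t\,\max_j|\gamma_j|\,\big\|\textstyle\sum_j\gamma_j\gamma_j^{\mathsf T}\big\|^{1/2}.$$

Symmetrization and Cauchy–Schwarz therefore give $\Delta\le C\theta\sqrt{1+\Delta}$, where $\theta=\sqrt{t/N}\,\big\|\max_j|\gamma_j|\big\|_{L^{2t}}$. The coordinates of $\gamma_j$ are Gaussian polynomials of degree two, so hypercontractivity gives

$$\theta\le Ct^{3/2}\sqrt s\,N^{-1/2+1/(2t)}.$$

For $N\ge N_0:=C_0st^3/\varepsilon^2$, we get $\Delta\le CC_0^{-1/4}\varepsilon$.

The matching classes have equal expectations. So the relative error of $|\Pi X|^2$ is at most that of the diagonal class plus the average of those of the matching classes. Lemma A.2 now applies with $\ell=\lceil2N_0/r\rceil$ and $C_0$ large. The size is $\ell r^2=O(N_0/\nu)$. $\square$

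## B Proof of Theorem 2.3(c)

### B.1 An Inequality for Cones

Let $\Omega\subset\mathbb R^m$ be an open convex cone whose closure contains no line. We use results of Cheng–Yau and Calabi, as stated in Fox (2015, Theorems 1.3–1.5). There is a smooth function $\Phi$ on $\Omega$, with positive definite Hessian $H$, that has the following properties.

- It tends to infinity at the boundary and is self-concordant.
- It satisfies $\log\det H=2\Phi$ and $\Phi(tx)=\Phi(x)-m\log t$.
- The Riemannian metric $H$ has non-positive Ricci curvature.

Homogeneity gives $\langle x,\nabla\Phi\rangle=-m$, $Hx=-\nabla\Phi$ and $\partial_xH=-2H$. In linear coordinates with $H(x)=I$, the curvature formula for a Hessian metric reads

$$4\operatorname{Ric}(v,v)=\|\partial_vH\|_{\mathsf F}^2-\nabla^3\Phi[v,v,\nabla\log\det H]=\|\partial_vH\|_{\mathsf F}^2-4|v|^2 .$$

Consequently, in any linear coordinates,

$$\|H^{-1/2}(\partial_vH)H^{-1/2}\|_{\mathsf F}\le2\sqrt{v^{\mathsf T}Hv}.\tag{4}$$

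Laddha et al. (2020) call this property strong self-concordance.

The conjugate $\Phi_*(y)=\sup_x(-\langle x,y\rangle-\Phi(x))$ is a barrier on the open dual cone. The map $y=-\nabla\Phi(x)$ is a diffeomorphism onto that cone, and $\nabla^2\Phi_*(y)=H(x)^{-1}$ (Nesterov & Nemirovskii, 1994, §2.4). Since $dy=-H\,dx$ and $d(H^{-1})=-H^{-1}(dH)H^{-1}$, the function $\Phi_*$ also satisfies (4).

The next lemma moves a Gaussian vector into the cone at small cost. Counting large Hessian eigenvalues, as its proof does, also appears in Brazitikos & Pandis (2026).

**Lemma B.1.** *Let $\Psi$ be $\Phi$ or $\Phi_*$, let $a$ be in its domain, and let $H_0=\nabla^2\Psi(a)$. For every $U\in\mathbb R^{m\times d}$ there is a map $\xi:\mathbb R^d\to\mathbb R^d$ such that $a+U\xi(g)$ always lies in the domain and, for $g\sim N(0,I_d)$,*

$$\mathbb E|g-\xi(g)|^2\le e^2\operatorname{tr}(U^{\mathsf T}H_0U).$$

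*Proof.* Put $f(\xi)=\Psi(a+U\xi)-\Psi(a)-\langle\nabla\Psi(a),U\xi\rangle\ge0$. Let $\xi(g)$ minimize $f(\xi)+|\xi-g|^2/2$. The minimizer lies in the domain because $\Psi$ is a barrier.

Write $y=g-\xi=\nabla f(\xi)$ and $J=\nabla^2f(\xi)$. The Jacobian of $g\mapsto y$ is $J(I+J)^{-1}$, so $y$ and $\xi$ are Lipschitz. With $D=\langle\xi,y\rangle$, Gaussian integration by parts gives

$$\mathbb E|y|^2+\mathbb ED=\mathbb E\langle g,y\rangle=\mathbb E\operatorname{tr}J(I+J)^{-1}.\tag{5}$$

Let $v=U\xi$ and $H_t=\nabla^2\Psi(a+tv)$, so that $D=\int_0^1v^{\mathsf T}H_tv\,dt$. The distance formula for the affine-invariant metric on positive definite matrices (Bhatia, 2007, Theorem 6.1.6), followed by (4), gives

$$\|\log(H_0^{-1/2}H_1H_0^{-1/2})\|_{\mathsf F}\le\int_0^1\|H_t^{-1/2}\dot H_tH_t^{-1/2}\|_{\mathsf F}\,dt\le2\sqrt D .$$

So at most $D$ eigenvalues of $H_0^{-1/2}H_1H_0^{-1/2}$ exceed $e^2$. Hence $J=U^{\mathsf T}H_1U$ is bounded above by $e^2U^{\mathsf T}H_0U$ plus a positive semidefinite matrix of rank at most $D$. By Weyl's inequalities,

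$$\operatorname{tr}J(I+J)^{-1}\le D+e^2\operatorname{tr}(U^{\mathsf T}H_0U).$$

Substitute this into (5) and cancel the finite quantity $\mathbb ED$. $\square$

**Lemma B.2.** *Let $\mathcal C\subset\mathbb R^m$ be a closed convex cone contained in its dual $\mathcal C^*$, and let $a$ be an interior point of $\mathcal C$. There is $b\in\mathcal C^*$ with $\langle a,b\rangle=m$ and the following property. For every measurable $F:\mathbb R^d\to\mathcal C$ with $|F|^2\le3$, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $M=\mathbb E\,F(g)g^{\mathsf T}$ satisfy*

$$\sigma_k^2\le Ck^{-3/2}\sqrt{\langle\mathbb EF,a\rangle\langle\mathbb EF,b\rangle}.$$

*Proof.* Since $\mathcal C\subseteq\mathcal C^*$, the cone contains no line. Let $\Phi$ be as above for its interior, and put $b=-\nabla\Phi(a)$.

Fix $\theta>0$. Let $P$ project onto the eigenspaces of $H(a)$ with eigenvalue at most $\theta$. Let $S$ and $S'$ be the sums of the $k$ largest singular values of $PM$ and $(I-P)M$, respectively.

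Choose a partial isometry $U$ of rank at most $k$ with $PU=U$ and $\operatorname{tr}U^{\mathsf T}M=S$. Apply Lemma B.1 to $-\beta U$, where $\beta>0$. Both $F$ and $a-\beta U\xi$ lie in $\mathcal C$, so their inner product is non-negative. Thus

$$S=\mathbb E\langle F,U\xi\rangle+\mathbb E\langle F,U(g-\xi)\rangle\le\frac{\langle\mathbb EF,a\rangle}\beta+\sqrt3\,e\beta\sqrt{\theta k}.$$

Optimizing over $\beta$ gives $S^2\le C\langle\mathbb EF,a\rangle\sqrt{\theta k}$.

On the range of $I-P$, the Hessian of $\Phi_*$ at $b$ is at most $1/\theta$. The same argument, now with $b-\beta U\xi\in\mathcal C^*$, gives $S'^2\le C\langle\mathbb EF,b\rangle\sqrt{k/\theta}$. Finally, $k\sigma_k\le S+S'$ by Ky Fan's inequality. Optimize over $\theta$. $\square$

### B.2 The Hard Inputs

Let $d=\lfloor h/2\rfloor$, $\tau=1/(4p)$ and $n=s\lceil\varepsilon^{-2}\rceil$. For $z$ uniform in $\{\pm d^{-1/2}\}^d$ and $g\sim N(0,I_d)$, define the unit vector

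$$x(z,g)=\big(\sqrt{1-\tau}\,z,\ \sqrt{\tau/d}\,\operatorname{sign}g\big).$$

It takes finitely many values. Two such points with the same $z$ have kernel value

$$\psi(\rho)=(1-\tau+\tau\rho)^{2p}+\mu,$$

where $\rho$ is the normalized inner product of their sign vectors. We have $\psi(0)\ge1/2$ and $0\le\psi'\le1/2$ on $[-1,1]$, and $\psi'\ge1/4$ on $[0,1]$.

Write $K=K_\mu$. Since $s_\lambda(K)\le\operatorname{tr}K/\lambda$, we may use (1) on $n'$ unit vectors with any $\lambda\ge2n'/s$.

Call $x$ *tame* if $|\phi(x)|^2\le3$. By (1) for a single point, each unit vector is tame with probability at least $1-\delta$. Let $\hat\phi$ equal $\phi$ on tame points and $0$ elsewhere.

We run three tests. In each, Hoeffding's inequality and the assumption on $h$ put all normalized inner products between the sampled sign vectors within $\varepsilon/s$ of their means, with probability at least $1-\delta$. This event and (1) hold together with probability at least $1-2\delta$.

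**Test 1: the mean feature is short.** Let $a=\mathbb E_{z,g}\hat\phi(x(z,g))$. Draw $n$ independent points and take $\lambda=2n/s$. With probability at least $1-2\delta$, we have $\mathbf 1^{\mathsf T}K\mathbf 1\le2n^2\nu$ and hence $\mathbf 1^{\mathsf T}\tilde K\mathbf 1\le6n^2\nu$. The entries of $\tilde K$ are non-negative, so then

$$\Big|\frac1n\sum_i\hat\phi(x_i)\Big|^2\le6\nu .$$

Given $\phi$, this average is within $\sqrt{6/n}\le\sqrt{6\nu}$ of $a$ with probability at least $1/2$, by Chebyshev's inequality. Therefore

$$\mathbb P_\phi\big(|a|^2>24\nu\big)\le4\delta.\tag{6}$$

**Test 2: the variance for a fixed $z$ is small.** Write $F_0(g)=\phi(x(z,g))$. Take $n/s$ copies of $x(z,g)$ and $n$ pairs $x(z,g_j'),x(z,g_j'')$, with all Gaussian vectors independent. Let $\lambda=6n/s$.

Let $\alpha$ put weight $s/n$ on each copy. Given a unit vector $\gamma\in\mathbb R^n$, let $\beta$ put weights $\gamma_j$ and $-\gamma_j$ on pair $j$. On the $2n$ paired points, $K$ equals $\psi(0)\mathbf 1\mathbf 1^{\mathsf T}+(\psi(1)-\psi(0))I$ up to an error of norm at most $n\varepsilon/s$. The entries of $\beta$ sum to zero, so

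$$\alpha^{\mathsf T}(K+\lambda I)\alpha\le8,\qquad\beta^{\mathsf T}(K+\lambda I)\beta\le16n/s,\qquad|\alpha^{\mathsf T}K\beta|\le\varepsilon\sqrt{n/s}.$$

By (1), $|\alpha^{\mathsf T}\tilde K\beta|\le13\varepsilon\sqrt{n/s}$ for all $\gamma$ at once. Thus, with probability at least $1-2\delta$,

$$\frac1n\sum_j\langle F_0(g),F_0(g_j')-F_0(g_j'')\rangle^2\le\frac{169\varepsilon^2}s.\tag{7}$$

Given $\phi$ and $z$, define

$$\Sigma=\mathbb E\big[(F_0(g')-F_0(g''))(F_0(g')-F_0(g''))^{\mathsf T}\,\mathbb 1\{\text{both points are tame}\}\big].$$

Call $g$ *good* if $x(z,g)$ is tame and $F_0(g)^{\mathsf T}\Sigma F_0(g)\le400\varepsilon^2/s$.

Condition on $\phi,z,g$, with $x(z,g)$ tame but $g$ not good. In (7), replace by zero each term whose pair is not tame. The terms are now independent, lie in $[0,9]$, and have a common mean above $400\varepsilon^2/s\ge400/n$. By Chebyshev's inequality, their average exceeds half this mean with probability at least $1/2$, and then (7) fails. Adding the probability of not being tame, we get

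$$\mathbb P_{\phi,z,g}(g\text{ is not good})\le5\delta.\tag{8}$$

**Test 3: the features detect correlation.** Let $g,g'$ have correlation $\rho\in\{0,1/100\}$ in each coordinate. Their signs have correlation $\rho^*=\frac2\pi\arcsin\rho$. By (1) with $\lambda=4$, with probability at least $1-2\delta$,

$$|\langle F_0(g),F_0(g')\rangle-\psi(\rho^*)|\le7\varepsilon.\tag{9}$$

### B.3 Completing the Proof

**Fixing $\phi$ and $z$.** By (6) and Markov's inequality, we can fix $\phi$ so that $|a|^2\le24\nu$ and the failure probabilities in (8) and (9) are at most $C\delta$.

Let $\mathcal C$ be the cone generated by the finitely many vectors $\hat\phi(x(z,g))$. By (8) and (9), they are not all zero. We work in their span, which can only reduce $m$. Non-negativity gives $\mathcal C\subseteq\mathcal C^*$. The point $a$ is interior, because it is a strictly positive combination of all the generators. Let $b$ be given by Lemma B.2.

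Put $a_z=\mathbb E_g\hat\phi(x(z,g))$. The variables $\langle a_z,a\rangle$ and $\langle a_z,b\rangle$ are non-negative, with means $|a|^2$ and $m$. By Markov's inequality again, we can fix $z$ so that they are at most $C\nu$ and $Cm$, and the failure probabilities in (8) and (9) are still at most $C\delta$.

Let $\mathcal G$ be the set of good $g$. It has probability at least $1/2$. Put $\bar F=\mathbb E[F_0\mid\mathcal G]$. Let $F=F_0$ on $\mathcal G$ and $F=\bar F$ elsewhere. Then $F\in\mathcal C$, $|F|^2\le3$, $\mathbb EF=\bar F$, and

$$\langle\bar F,a\rangle\langle\bar F,b\rangle\le4\langle a_z,a\rangle\langle a_z,b\rangle\le C\nu m.\tag{10}$$

The covariance of $F$ is

$$\Lambda=\frac{\mathbb E\big[(F_0(g')-F_0(g''))(F_0(g')-F_0(g''))^{\mathsf T}\,\mathbb 1\{g',g''\in\mathcal G\}\big]}{2\,\mathbb P(\mathcal G)}\preceq\Sigma .$$

By convexity, $F^{\mathsf T}\Sigma F\le400\varepsilon^2/s$ everywhere. Hence

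$$\operatorname{tr}\Lambda^2+\bar F^{\mathsf T}\Lambda\bar F=\mathbb E\,F^{\mathsf T}\Lambda F\le400\varepsilon^2/s.\tag{11}$$

**The linear part of $F$ has constant mass in $O(\nu m)$ directions.** Let $\kappa=\langle F(g),F(g')\rangle\in[0,3]$ and $M=\mathbb E\,F(g)g^{\mathsf T}$. Under correlation $\rho$, the Hermite expansion gives $\mathbb E\kappa=\sum_jW_j\rho^j$. Here $W_j\ge0$, $\sum_jW_j\le3$, $W_0=|\bar F|^2$ and $W_1=\|M\|_{\mathsf F}^2$.

Compare (9) at $\rho=1/100$ and at $0$. For $\rho=1/100$ we obtain

$$\rho W_1+3\rho^2\ge\frac\rho{2\pi}-14\varepsilon-C\delta .$$

So $W_1\ge1/10$. Lemma B.2 and (10) give $\sum_{k>N}\sigma_k^2\le C\sqrt{\nu m/N}$ for every $N\ge1$. Taking $N=\lceil C_1\nu m\rceil$ with $C_1$ large, we conclude that

$$\sum_{k\le N}\sigma_k^2\ge\frac1{20}.\tag{12}$$

It remains to bound $N$ from below.

**The dependence on $s$.** Bessel's inequality gives $MM^{\mathsf T}\preceq\Lambda$. By (11) and (12),

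$$\frac1{400N}\le\sum_k\sigma_k^4\le\operatorname{tr}\Lambda^2\le\frac{400\varepsilon^2}s .$$

Thus $N\ge cs/\varepsilon^2$.

**The dependence on $\delta$.** Let $\mathbb P_0$ be the law of independent $g,g'$. Under it, $\kappa$ has mean $W_0$ and variance $\operatorname{tr}\Lambda^2+2\bar F^{\mathsf T}\Lambda\bar F\le800\varepsilon^2$.

By (8) and (9), $|\kappa-\psi(0)|\le7\varepsilon$ outside an event $E$ with $\mathbb P_0(E)\le C\delta<1/2$. Chebyshev's inequality gives $|\kappa-W_0|\le40\varepsilon$ with probability at least $1/2$. Hence $|W_0-\psi(0)|\le47\varepsilon$, and $|\kappa-W_0|\le54\varepsilon$ outside $E$.

Let $\mathbb P_1$ give $g,g'$ correlation $\rho=2000\varepsilon$ along the top $\min(N,d)$ right singular directions of $M$, and make them independent in the other directions. All terms of the Hermite expansion in this basis are non-negative. So (12) gives $\mathbb E_1\kappa\ge W_0+100\varepsilon$. With $L=d\mathbb P_1/d\mathbb P_0$, Hölder's inequality yields

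$$100\varepsilon\le54\varepsilon+29\varepsilon\,\big(\mathbb E_0L^4\big)^{1/4}\,\mathbb P_0(E)^{1/4}.$$

Therefore $\mathbb E_0L^4\ge1/(C\delta)$. A direct Gaussian integral gives

$$\mathbb E_0L^4=\big[(1-\rho^2)^{-3/2}(1-9\rho^2)^{-1/2}\big]^{\min(N,d)}\le e^{CN\varepsilon^2}.$$

Thus $N\ge c\log(1/\delta)/\varepsilon^2$.

Together, the two bounds give $N\ge c(s+\log(1/\delta))/\varepsilon^2$. Since $\varepsilon$ is small, $N\ge2$, and so $N\le2C_1\nu m$. This proves $m\ge cm_*$. $\square$

## C Proof of Theorem 2.4

*Upper bound.* Apply to $x^{\otimes2p}$ a normalized Gaussian matrix with $C(s/\varepsilon)^2\log(n/\delta)$ rows. By the Johnson–Lindenstrauss lemma, with probability $1-\delta$ every entry $(i,j)$ has error at most $\varepsilon w_iw_j/(2s)$. Appending the coordinate $\sqrt{\varepsilon/(2s)}\,|x|^{2p}$ then makes all entries non-negative.

In (1), the Gaussian matrix contributes error at most $\varepsilon/2$ with probability $1-\delta$, by Lemma A.2 and the moments of a chi-squared variable. The extra coordinate contributes at most $\varepsilon/2$, by Lemma A.1.

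*Lower bound.* Let $\nu=\varepsilon/s$ and $n_0=s\lceil\varepsilon^{-2}\rceil$. Let $x,y$ be independent and uniform in $\{\pm h^{-1/2}\}^h$. Define $\hat\phi$ as in Appendix B, and put $\kappa(x,y)=\langle\hat\phi(x),\hat\phi(y)\rangle\in[-3,3]$.

Test 1 applies to this distribution, and it uses non-negativity only on the sampled points. So $\mathbb E\kappa=|\mathbb E\hat\phi|^2\le24\nu$, except with probability $6\delta$ over $\phi$.

Let $\pi$ be the probability, given $\phi$, that $\langle\phi(x),\phi(y)\rangle<0$. Testing $n_0$ independent pairs gives $\mathbb E_\phi(1-\pi)^{n_0}\ge1-\delta$. So $\pi\le1/n_0\le\nu$, except with probability $2\delta$. When both bounds hold,

$$\|\kappa\|_{L^1}\le\mathbb E\kappa+6\pi\le30\nu .$$

Now let $x'$ be a copy of $x$ with coordinatewise correlation $1-1/(4p)$. By Jensen's inequality, $\mathbb E\langle x,x'\rangle^{2p}\ge1/2$. By (1), $\kappa(x,x')\ge\langle x,x'\rangle^{2p}-6\varepsilon$ except with probability $3\delta$. We can therefore fix $\phi$ with $\|\kappa\|_{L^1}\le30\nu$ and $\mathbb E\kappa(x,x')\ge0.4$.

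The Fourier–Walsh weights $W_j$ of $\hat\phi$ satisfy $\sum_jW_j\le3$ and $\sum_jW_j(1-1/(4p))^j\ge0.4$. Hence $\sum_{j\le16p}W_j\ge0.4-3e^{-4}\ge0.3$.

Let $T_\rho$ be the noise operator with $\rho^2=1/\log(1/\nu)$, and let $\Lambda=\mathbb E(T_\rho\hat\phi)(T_\rho\hat\phi)^{\mathsf T}$. Then $\operatorname{tr}\Lambda\ge0.3\rho^{32p}$. Bonami's inequality $\|T_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$, applied on the product cube, gives

$$\|\Lambda\|_{\mathsf F}=\|(T_\rho\otimes T_\rho)\kappa\|_{L^2}\le\|\kappa\|_{L^{1+\rho^2}}\le C\nu^{1-\rho^2}=eC\nu .$$

The claim follows from $m\ge(\operatorname{tr}\Lambda)^2/\|\Lambda\|_{\mathsf F}^2$. $\square$

## D Proof of Theorem 3.1

We use the notation of Lemma A.1 and write $K=K_0$. Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue at least $\lambda$, and let $v_i=(I-P_V)u_i$. Since $s_\lambda(B)\le s$,

$$\dim V\le2s,\qquad\sum_i|u_i|^2|v_i|^2\le2\lambda s .$$

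Take $T$ from Theorem 2.2, with $2s+1$ in place of $s$ and a large polynomial in $ns/\delta$ in place of $n$. By a union bound, the following hold together with probability at least $1-\delta/2$.

- The Gram matrix $B_0'$ of the vectors $|u_i|Tu_i$ satisfies $\pm(B_0'-B_0)\preceq\varepsilon(B_0+\lambda I)$.
- For every $i$ and every $y\in V+\operatorname{span}(u_i)$, we have $|Ty|^2\le2|y|^2$.

Let $K'_{ij}=\langle Tu_i,Tu_j\rangle^2$. We show that $K'$ approximates $K$ and has statistical dimension $O(s)$.

**Approximation.** Let $W'$ be the Gram matrix of the vectors $Tu_i/|u_i|$. Its diagonal entries are at most $2$. Put $K''=B_0'\circ W=B_0\circ W'$, and note that $K'=B_0'\circ W'$. The Schur product theorem gives

$$\pm(K''-K)\preceq\varepsilon(K+\lambda I),\qquad\pm(K'-K'')\preceq\varepsilon(K''+2\lambda I).$$

Hence $\pm(K'-K)\preceq4\varepsilon(K+\lambda I)$.

**Statistical dimension.** Let $R_i=u_iu_i^{\mathsf T}-P_Vu_iu_i^{\mathsf T}P_V$, so that $\|R_i\|_{\mathsf F}^2\le2|u_i|^2|v_i|^2$. The Gram matrix $E$ of the matrices $TR_iT^{\mathsf T}$ then has $\operatorname{tr}E\le16\lambda s$. For $X=\sum_i\alpha_iu_iu_i^{\mathsf T}$,

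$$\alpha^{\mathsf T}K'\alpha=\|TXT^{\mathsf T}\|_{\mathsf F}^2\le8\|P_VXP_V\|_{\mathsf F}^2+2\alpha^{\mathsf T}E\alpha .$$

So $K'\preceq8K+2E$, and $s_\lambda(K')\le8s+2\operatorname{tr}E/\lambda\le40s$.

Now apply an independent sketch from Theorem 2.3(a), with $p=1$ and parameters $(40s,\varepsilon,\delta/2)$, to the vectors $Tx^{\otimes p}$. The composed map is always non-negative. It satisfies (1) with error $6\varepsilon$ and probability at least $1-\delta$. Rescaling $\varepsilon$ gives the stated guarantee.

If $T$ has $m_T$ rows, the second stage costs $O(m_T\ell r+\ell r^2)$ operations per point. Here $m_T=\tilde O(p^4s/\varepsilon^2)$ and $\ell r=\tilde O(s/\varepsilon^2)$. Adding the cost of applying $T$ gives the stated running time. $\square$
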